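# Coarsening Linear Causal Models with Arbitrary Feedback and Confounding inside Unknown Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-level causal discovery summarizes a high-dimensional system by a directed acyclic graph (DAG) over groups of variables. For linear models with unknown groups, independent component analysis (ICA) is efficient but needs one independent noise term per variable. GroupLiNGAM permits arbitrary dependence inside a group, but searches exponentially many subsets.

We show that every distribution on $\mathbb R^d$ that is not confined to a hyperplane has a unique finest partition into clusters obeying a linear DAG with independent vector noise. In models with cycles and latent confounders, this partition identifies the finest unconfounded cluster DAG, without faithfulness. Under a mild condition on the characteristic function, $O(d\log d)$ independence tests find it, which is optimal.

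We also treat systems that have no exact coarsening. The directed cuts of one weighted graph approximate the misfit of all candidate coarsenings, within the condition number $\kappa$ of the covariance matrix. The best two-cluster split can therefore be approximated within $\kappa^2$ in polynomial time, while a factor $\kappa^c$ is NP-hard for every $c<1/3$. Small misfit is equivalent to weak feedback between clusters, and the weighted graph can be estimated with explicit finite-sample guarantees.

## 1 Introduction

A system with feedback can often be described by a DAG whose nodes are clusters of variables. Madaleno et al. (2026) studied the finest such description for linear non-Gaussian (LiNG) models with cycles. It is the condensation, whose clusters are the strongly connected components (SCCs), and they recover it by ICA.

This approach has two limits. A single hidden common cause takes the data outside the model, and the authors ask what remains identifiable in that case. The target is also fragile, since one weak backward edge can merge every cluster into one.

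GroupLiNGAM (Kawahara et al., 2010) removes the first limit inside clusters. It asks, subset by subset, whether a set of variables is independent of the residuals of the others. Its exact version takes exponential time, and its analysis assumes a form of faithfulness. It has therefore been unclear whether the finest coarsening is tractable beyond the ICA model, and what to report when no exact coarsening exists.

Our starting point is that a condition on exponentially many subsets can be read from the zero pattern of a single matrix-valued function.

**Contributions.**

- **A universal floor (Theorems 1 and 2).** Every nondegenerate distribution has a unique finest linear coarsening. No moments, density or non-Gaussianity are needed. For causal models with cycles and confounders, we determine its causal meaning.
- **Optimal recovery (Theorem 3).** The floor is found with $O(d\log d)$ unconditional independence tests. This is optimal even for acyclic models, and any method restricted to GroupLiNGAM's tests needs $\Omega(2^d)$ of them.
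- **Coarsening below the floor (Theorems 4–7).** Approximate coarsening reduces to directed cut problems, with a loss that depends only on $\kappa$. Some polynomial loss in $\kappa$ is unavoidable unless P = NP. The resulting summaries certify weak feedback and can be learned from finitely many samples.

Section 2 reviews related work and §3 fixes notation. Exact coarsening is treated in §4 and approximate coarsening in §5, and §6 concludes. Complete proofs are in Appendix A.

## 2 Related Work

**Cyclic LiNG models** were identified up to an equivalence class by Lacerda et al. (2008). Sharifian et al. (2025) and Madaleno et al. (2026) showed that the condensation is constant on this class. Drton et al. (2025) give a moment-based method for disjoint cycles. Oh et al. (2026) give sample-complexity lower bounds for the condensation and recover it through small adjustment sets. These works assume independent scalar noise terms. With latent variables, overcomplete ICA yields causal orders under faithfulness (Salehkaleybar et al., 2020) and equivalence classes of cyclic graphs (Dai et al., 2026). We seek a coarser object and do not estimate the latent sources.

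**Ordering groups of variables** goes back to Kawahara et al. (2010), whose model and notion of exogeneity we adopt. Entner and Hoyer (2012) order groups that are given in advance. Residual independence tests find sources in DirectLiNGAM (Shimizu et al., 2011). Zhao et al. (2022) find sinks using the residual of a variable on all the others, and our tests use these residuals too.

**Independent subspace analysis** has uniqueness theorems under moment assumptions (Theis, 2006; Gutch and Theis, 2012), which are close in spirit to Theorem 2. Dai et al. (2024) use it for local discovery in cyclic models. We borrow three devices from source separation:

- Hessians of log-densities (Lin, 1998);
- Hessians of log-characteristic functions (Yeredor, 2000; Goyal et al., 2014);
- pairs of scatter matrices of differenced data (Oja et al., 2006).

That literature diagonalizes these matrices. We only inspect their entries, which is what makes the problem a graph problem.

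## 3 Background

### 3.1 Linear coarsenings

Let $X$ be a random vector indexed by $V=\{1,\dots,d\}$. Throughout, $X$ is *nondegenerate*: no nonzero linear form $a\cdot X$ is almost surely constant. We write $\mathbb R^S$ for the coordinate subspace of $S\subseteq V$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1 (Linear coarsening).** An ordered partition $\Pi=(\pi_1,\dots,\pi_m)$ of $V$ is a *linear coarsening* of $X$ if
$$X_{\pi_k}=\sum_{l<k}C_{kl}X_{\pi_l}+R_k,\qquad k=1,\dots,m,$$
for some matrices $C_{kl}$ and mutually independent vectors $R_k$. A set $S$ is *exogenous* if $(S,V\setminus S)$ is a linear coarsening. We count $\emptyset$ and $V$ as exogenous.

The law of each $R_k$ is unrestricted. A *splitting* of $X$ is a decomposition $\mathbb R^d=\mathcal A\oplus\mathcal B$ such that the forms $(a\cdot X)_{a\in\mathcal A}$ are independent of the forms $(b\cdot X)_{b\in\mathcal B}$. Thus $S$ is exogenous exactly when $\mathbb R^S$ is one side of a splitting. A vector is *irreducible* if it has no splitting with both sides nonzero.

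### 3.2 Cyclic models with dependent noise

We consider structural equations
$$X=BX+\varepsilon, \tag{1}$$
where $B$ has zero diagonal and $W=I-B$ is invertible. The graph $G$ has an edge $j\to i$ when $B_{ij}\ne0$. The noise is divided into mutually independent *noise blocks* $\varepsilon_\rho$, indexed by the parts $\rho$ of an unknown partition of $V$. Dependence inside a block represents latent confounding.

Let $G^+$ be $G$ with edges added in both directions between any two members of a noise block. A set is *ancestral* in a directed graph if it contains the parents of all its members.

## 4 Coarsening Arbitrary Distributions

### 4.1 The universal floor

We first need a substitute for the covariance matrix.

**Lemma 1 (Compatible matrix).** There is a positive definite matrix $\Sigma$ such that $a^\top\Sigma b=0$ for every splitting $\mathcal A\oplus\mathcal B$ and all $a\in\mathcal A$, $b\in\mathcal B$. If $X$ has finite variances, its covariance matrix has this property.

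Fix such a $\Sigma$. Let $p$ be the density of $X$ plus independent $N(0,\Sigma)$ noise, which is smooth and positive. Define a directed graph $G^\star$ on $V$ by declaring, for $i\neq j$,
$$j\to i\quad\Longleftrightarrow\quad \big(\Sigma\,\nabla^2\log p(x)\big)_{ij}\neq0\ \text{ for some }x. \tag{2}$$

**Theorem 1 (Universal floor).** For every nondegenerate $X$, the exogenous sets are exactly the ancestral sets of $G^\star$. An ordered partition is a linear coarsening if and only if no edge of $G^\star$ points from a later cluster to an earlier one.

In particular, exogenous sets are closed under union and intersection. The SCC partition $\Pi^\star$ of $G^\star$ is a linear coarsening in every topological order, and it refines every linear coarsening.

We call $\Pi^\star$ the *floor* of $X$. Write $\operatorname{cl}(S)$ for the smallest exogenous set containing $S$. Both objects depend only on the law of $X$.

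*Proof sketch.* By Lemma 1, the only possible partner of $\mathbb R^S$ in a splitting is its $\Sigma$-orthogonal complement. Independence of the two sides means that the mixed second derivatives of $\log p$ vanish between the directions $\Sigma e_i$, $i\in S$, and $e_j$, $j\notin S$. Each of these conditions involves only the pair $(i,j)$, and not the set $S$. See Appendix A.2. ∎

### 4.2 Causal identification with cycles and confounders

**Theorem 2 (Cluster DAG identifiability).** In model (1), suppose that every noise block is irreducible and at most one is Gaussian. Then the exogenous sets are the ancestral sets of $G^+$. The condensation of $G^+$, including its edges, is determined by the law of $X$.

*Proof sketch.* Every splitting of $\varepsilon$ separates whole noise blocks. So if $S$ is exogenous, some $|S|$ rows of $W$ are supported on $S$. The unit diagonal of $W$ forces these to be the rows indexed by $S$. See Appendix A.3. ∎

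Scalar noise terms are irreducible, so this contains the identifiability theorem of Madaleno et al. (2026). Irreducibility is also automatic in the usual latent-variable model.

**Corollary 1 (Latent confounders).** Let $\varepsilon=e+\Gamma F$, where all coordinates of $e$ and $F$ are independent and non-Gaussian, and $F$ has any finite dimension. Link two variables when they load on a common coordinate of $F$, and take the connected components as noise blocks. Then Theorem 2 applies.

The condensation of $G^+$ is the finest cluster DAG with no confounding between clusters. Its clusters therefore satisfy the ordinary $g$-formula for interventions on whole clusters.

**Example 1.** Take the five-variable system of Lacerda et al. (2008), with edges $1\to2\to3\to4\to2$ and $2\to5$, and add an edge $5\to6$. Let $\varepsilon_1,\dots,\varepsilon_4$ be uniform on an interval, and let $(\varepsilon_5,\varepsilon_6)$ be uniform on a disc. This distribution has no square ICA representation. Its floor is $\{1\}\mid\{2,3,4\}\mid\{5,6\}$. Adding an edge $6\to1$ of any nonzero weight collapses the floor to a single cluster. We return to this case in §5.2.

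### 4.3 Observational coarsening via independence tests

Put $Y=\Sigma^{-1}X$. When $\Sigma$ is the covariance, $Y_J$ is an invertible transformation of the residual of $X_J$ regressed on all other variables. GroupLiNGAM tests $X_S$ against $Y_{V\setminus S}$. We also test it against proper subvectors.

**Assumption 1.** No linear form of $X$ has a characteristic function that vanishes on an interval.

This holds if $\mathbb E e^{t\|X\|}<\infty$ for some $t>0$, and also if the characteristic function of $X$ has no zeros.

> **Algorithm 1. Floor recovery.**
>
> Start with $F=\emptyset$ and an empty stack of sets. While $F\ne V$:
>
> 1. If the stack is empty, push $\{i\}$ for some $i\notin F$.
> 2. Let $C$ be the top set and $S=F\cup C$. List $V\setminus S$ as $j_1,\dots,j_r$.
> 3. If $X_S$ is independent of $Y_{V\setminus S}$, pop $C$, output it as the next cluster, and set $F\leftarrow S$.
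> 4. Otherwise, find by binary search the least $t$ for which $X_S$ and $(Y_{j_1},\dots,Y_{j_t})$ are dependent. If $j_t$ is not on the stack, push $\{j_t\}$. If it is, merge the set containing it with all sets above that set.

The stack follows path-based SCC search (Gabow, 2000).

**Theorem 3 (Test complexity).** Suppose that $\Sigma$ is given and that independence tests are answered correctly.

(a) Under Assumption 1, Algorithm 1 outputs the clusters of $\Pi^\star$ in an order that makes them a linear coarsening. It uses at most $2d(1+\lceil\log_2d\rceil)$ tests.

(b) Any algorithm that does this with probability at least $1/2$, using yes/no queries of any kind, needs $\log_2(d!)-1$ queries in the worst case. This holds even for acyclic LiNG models.

(c) A deterministic algorithm that only asks whether sets are exogenous needs $2^{d-1}-2$ queries in the worst case.

*Proof sketch.* If $T\supseteq S$ is exogenous, coordinates of $Y$ outside $T$ never change the outcome of a test against $X_S$. Step 4 therefore returns a member of $\operatorname{cl}(S)$. See Appendix A.4. ∎

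## 5 Approximate Coarsening

### 5.1 Misfit is a directed cut

From now on $\Sigma$ is the covariance matrix of $X$ and $\kappa=\|\Sigma\|\,\|\Sigma^{-1}\|$. Let $X'$ be an independent copy of $X$, and put
$$D=(X-X')/\sqrt2,\qquad X^+=X+X'.$$
Let $c$ be a random real function on $\mathbb R^d$, independent of the data, with kernel $k(s,t)=\mathbb E\,c(s)c(t)$. Assume that $\mathbb E\|D\|^4k(X^+,X^+)<\infty$. The *probe* is the random symmetric matrix
$$H=\mathbb E\big[DD^\top c(X^+)\,\big|\,c\big].$$

Two choices are useful.

- The *Gaussian kernel* $e^{-h^2\|s-t\|^2/2}$ comes from $c(s)=\sqrt2\cos(v\cdot s+\theta)$, with $v\sim N(0,h^2I)$ and $\theta$ uniform on $[0,2\pi]$.
- The *quadratic kernel* $(s\cdot t)^2$ comes from $c(s)=(g\cdot s)(g'\cdot s)$, with $g,g'$ independent and standard normal. For centered $X$, the probe is then the fourth cumulant tensor contracted with $g$ and $g'$, plus a multiple of $\Sigma$.

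For an ordered partition $\Pi$, let $\operatorname{up}(M)$ keep the entries $M_{ij}$ with $i$ in an earlier cluster than $j$, and set the others to zero. Let $L$ be block lower triangular with $L\Sigma L^\top=I$. Then $LX$ consists of the whitened residuals of each cluster on its predecessors.

**Definition 2 (Misfit and cut).** With weights $w_{ij}=\mathbb E\,(H\Sigma^{-1})_{ij}^2$, define
$$\Delta(\Pi)=\mathbb E\,\|\operatorname{up}(LHL^\top)\|_F^2,\qquad \operatorname{cut}(\Pi)=\sum_{i\text{ in an earlier cluster than }j}w_{ij}.$$
We abbreviate $\Delta(S,V\setminus S)$ to $\Delta(S)$, and likewise for $\operatorname{cut}$.

The misfit $\Delta$ is a kernel measure of dependence between the residuals of different clusters. It does not depend on the choice of $L$, but it needs new regressions for each $\Pi$. The weights $w_{ij}$ are computed once.

**Theorem 4 (Cut representation).** For every kernel and every ordered partition,
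$$\kappa^{-1}\operatorname{cut}(\Pi)\le\Delta(\Pi)\le\kappa\operatorname{cut}(\Pi).$$
Linear coarsenings have $\Delta(\Pi)=0$. The converse holds for the Gaussian kernel if $X$ has an exponential moment or a characteristic function without zeros.

*Proof sketch.* The matrices $LHL^\top$ and $H\Sigma^{-1}$ are conjugate by $L$. This conjugation preserves block lower triangular matrices, so it changes the distance to them by a factor of at most $\sqrt\kappa$. See Appendix A.5. ∎

### 5.2 Weak feedback and causal effects

In model (1), let $\Omega=\operatorname{Cov}(\varepsilon)$. The *feedback* across $\Pi$ is
$$\operatorname{fb}(\Pi)=\|\operatorname{up}(B)\|_F^2 .$$

Let $H_0=\Omega^{-1/2}WHW^\top\Omega^{-1/2}$ be the probe in whitened noise coordinates. On symmetric matrices, consider the quadratic form
$$\mathcal Q(P)=\mathbb E\,\|H_0P-PH_0\|_F^2 .$$
It vanishes on the space $\mathcal D$ of matrices that are scalar on each noise block and zero elsewhere. Let $\lambda$ and $\Lambda$ be its least and greatest eigenvalues on $\mathcal D^\perp$.

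The number $\lambda$ quantifies the assumptions of Theorem 2. Under those assumptions it is positive for the Gaussian kernel, provided $X$ has an exponential moment. For the quadratic kernel and centered independent noise terms with excess kurtoses $K_i$,
$$\lambda\ge\|\Sigma^{-1}\|^{-2}\min_{i\ne j}(K_i^2+K_j^2),\qquad \Lambda\le\|\Sigma\|^2\max_{i\ne j}(K_i^2+K_j^2). \tag{3}$$

**Theorem 5 (Robust identifiability).** Put $r=\|\Omega\|\,\|\Sigma^{-1}\|$ and $r'=\|\Omega^{-1}\|\,\|\Sigma\|$.

(a) If $\Delta(\Pi)<\lambda/(8r)$, then $\Pi$ splits no noise block, and $\operatorname{fb}(\Pi)\le 4r\Delta(\Pi)/\lambda$.

(b) If $\Pi$ splits no noise block and $\operatorname{fb}(\Pi)\le1/(4r')$, then $\Delta(\Pi)\le\frac52\Lambda r'\operatorname{fb}(\Pi)$.

(c) Suppose that $\Pi=(S,T)$ satisfies the hypothesis of (a). Then the effect matrix of $\mathrm{do}(X_S)$ on $X_T$ is well defined and close to the regression matrix:
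$$\big\|(I-B_{TT})^{-1}B_{TS}-\Sigma_{TS}\Sigma_{SS}^{-1}\big\|_F^2\le 8\kappa\Delta(\Pi)/\lambda .$$

No constant depends explicitly on $d$, on the number of clusters or on their sizes. The graph $G$ may be strongly connected, and no stability is assumed. In Example 1, an edge $6\to1$ of small weight $\eta$ gives the original three clusters a misfit of order $\eta^2$.

*Proof sketch.* Small misfit means that the projectors onto the cluster residuals nearly commute with $H_0$. Each is then close to a projector onto whole noise blocks, and the unit diagonal of $W$ determines which blocks. See Appendix A.6. ∎

### 5.3 Sample and time complexity

Divide $2n$ observations into $n$ pairs, giving $(D_t,X_t^+)$ for $t=1,\dots,n$. Put
$$\widehat\Sigma=\frac1n\sum_tD_tD_t^\top,\qquad M_t=D_tD_t^\top\widehat\Sigma^{-1},\qquad \widehat w_{ij}=\frac1{n^2}\sum_{t,u}k(X^+_t,X^+_u)(M_t)_{ij}(M_u)_{ij}.$$
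This takes $O(n^2d^2+d^3)$ operations. Let $\widehat{\operatorname{cut}}$ denote the cut computed from $\widehat w$. With $\zeta=\Sigma^{-1/2}D$ and $m_4=\sup_{\|u\|=1}\mathbb E(u\cdot\zeta)^4<\infty$, define
$$\tau=\mathbb E\big[\|\zeta\|^4k(X^+,X^+)\big]+m_4\,\mathbb E\big[k(X^+,X^+)\big]\,\mathbb E\|\zeta\|^4 .$$
For the Gaussian kernel, $\tau\le2m_4^2d^2$.

**Theorem 6 (Finite-sample recovery).** Let $n\ge8m_4d^2/\delta$ and $\xi=16\kappa\tau/(n\delta)$. With probability at least $1-\delta$,
$$\Big|\widehat{\operatorname{cut}}(\Pi)^{1/2}-\operatorname{cut}(\Pi)^{1/2}\Big|\le\xi^{1/2}\qquad\text{for all }\Pi .$$
On this event, polynomial-time algorithms achieve the following.

(a) *Exact floor.* Suppose that $\Delta(S)\ge\gamma$ for every non-exogenous $S$, and that a threshold $\theta$ satisfies $\xi\le\theta<\gamma/(4\kappa)$. Then $\Pi^\star$ and all the sets $\operatorname{cl}(\{i\})$ are recovered.

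(b) *Best split.* A set $\emptyset\ne\widehat S\ne V$ is found with
$$\Delta(\widehat S)\le2\kappa^2\min_{\emptyset\ne S\ne V}\Delta(S)+8\kappa\xi .$$
With the population weights, the approximation factor is $\kappa^2$.

(c) *Small clusters.* Let $\Delta_s$ be the least misfit of an ordered partition with clusters of size at most $s$. An ordered partition is found with clusters of size at most $2s$ and misfit $O(\log^{3/2}d)\,(\kappa^2\Delta_s+\kappa\xi)$.

In model (1), Theorem 5(a) allows $\gamma=\lambda\min(1,\beta_{\min}^2)/(8r)$, where $\beta_{\min}$ is the smallest nonzero $|B_{ij}|$. The finite-sample bound of Madaleno et al. (2026) assumes that FastICA converges to a valid solution at a prescribed rate. Here no assumption is made about the behavior of an optimizer.

The condition number does not appear in Theorem 3. For approximate coarsening it cannot be avoided.

**Theorem 7 (Conditioning is necessary).** Use the kernel $(s^\top\Sigma^{-1}t)^2$ for centered $X$, and fix $c<1/3$. Given the exact covariance and fourth cumulants of $X$, it is NP-hard to find a set $\emptyset\neq S\neq V$ whose misfit is within a factor $\kappa^c$ of the minimum.

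The proofs of Theorems 6 and 7 are in Appendices A.7 and A.8.

## 6 Discussion

The floor is a property of the observational distribution and exists without any model of the clusters' interiors. It can be found with as few tests, up to a constant, as are needed to sort $d$ items. When it is trivial, the weighted graph still locates the nearly acyclic summaries.

**Limitations.** Relations between clusters are linear. Confounded variables share a cluster, so a confounder that affects every variable makes the exact floor trivial. With several Gaussian noise terms the floor remains unique, but it can be finer than the causal partition. Theorem 3 counts tests rather than samples, and the gap $\gamma$ in Theorem 6 can be very small when dependence appears only in high-order moments. We report no experiments.

**Open directions.** (i) The best exponent of $\kappa$ for the two-cluster problem lies between $1/3$ and $2$. (ii) The dependence on $d$ in Theorem 6 may be reducible for sparse graphs. (iii) Allowing a few strong confounders between clusters would call for a low-rank analogue of the zero pattern (2).

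## References

- A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF deletion, and directed cut problems. *STOC*, 2005.
- P. Billingsley. Convergence of types in $k$-space. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.
- H. Dai, I. Ng, Y. Zheng, Z. Gao and K. Zhang. Local causal discovery with linear non-Gaussian cyclic models. arXiv:2403.14843, 2024.
- M. Drton, M. Garrote-López, N. Nikov, E. Robeva and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. *UAI*, 2025.
- D. Entner and P. O. Hoyer. Estimating a causal order among groups of variables in linear models. *ICANN*, 2012.
- H. N. Gabow. Path-based depth-first search for strong and biconnected components. *Information Processing Letters*, 74, 2000.
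- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- H. W. Gutch and F. J. Theis. Uniqueness of linear factorizations into independent subspaces. *Journal of Multivariate Analysis*, 112, 2012.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- Y. Kawahara, K. Bollen, S. Shimizu and T. Washio. GroupLiNGAM: linear non-Gaussian acyclic models for sets of variables. arXiv:1006.5041, 2010.
- L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11, 1995.
- G. Lacerda, P. Spirtes, J. Ramsey and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.
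- J. K. Lin. Factorizing multivariate function classes. *NIPS 10*, 1998.
- F. Madaleno, F. C. Pereira and A. Markham. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163, 2026.
- S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.
- H. Oja, S. Sirkiä and J. Eriksson. Scatter matrices and independent component analysis. *Austrian Journal of Statistics*, 35, 2006.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.
- E. Sharifian, S. Salehkaleybar and N. Kiyavash. Near-optimal experiment design in linear non-Gaussian cyclic models. *NeurIPS*, 2025.
- S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.
- F. J. Theis. Towards a general independent subspace analysis. *NIPS*, 2006.
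- A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80, 2000.
- R. Zhao, X. He and J. Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23, 2022.

## A Additional Proofs

Write $\varphi(v)=\mathbb Ee^{\mathrm i v\cdot X}$. We repeatedly use the following *swap*. Given a splitting $\mathcal A\oplus\mathcal B$, exchange the $\mathcal A$-forms of $X$ and of an independent copy $X'$. This preserves the law of $(X,X')$. It fixes $X^+$ and $b\cdot D$ for $b\in\mathcal B$, and it negates $a\cdot D$ for $a\in\mathcal A$.

### A.1 Proof of Lemma 1

Independent variables with finite variance are uncorrelated, which proves the second statement. In general, let $\mathcal K$ be the group of invertible matrices $g$ for which $gD$ has the law of $D$. It is compact (Billingsley, 1966), and we recall why.

Suppose that $g_n\in\mathcal K$ and $\|g_n\|\to\infty$. Along a subsequence, $g_n/\|g_n\|\to g\neq0$. Since $g_nD/\|g_n\|\to0$ in probability, $gD=0$ almost surely, which contradicts nondegeneracy. So $\mathcal K$ is bounded. It is closed under inverses, hence also under limits, and is therefore compact.

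Put $\Sigma=\int_{\mathcal K}gg^\top\,dg$, using Haar measure. Then $\Sigma$ is positive definite, and $g\Sigma g^\top=\Sigma$ for all $g\in\mathcal K$. By the swap, $\mathcal K$ contains the matrix whose transpose is $-1$ on $\mathcal A$ and $+1$ on $\mathcal B$. Hence $a^\top\Sigma b=-a^\top\Sigma b$. ∎

### A.2 Proof of Theorem 1

**Lemma 2 (Hessian criterion).** Let $\Sigma$ be positive definite, and let $p$ be the density of $X$ plus independent $N(0,\Sigma)$ noise. A $\Sigma$-orthogonal decomposition $\mathcal A\oplus\mathcal B$ is a splitting of $X$ if and only if
$$(\Sigma a)^\top\nabla^2\log p(x)\,(\Sigma b)=0\qquad\text{for all }x,\ a\in\mathcal A,\ b\in\mathcal B .$$

*Proof.* The decomposition is a splitting exactly when $\varphi(a+b)=\varphi(a)\varphi(b)$ for all $a\in\mathcal A$ and $b\in\mathcal B$. The characteristic function of $N(0,\Sigma)$ satisfies this identity and has no zeros. So the decomposition splits $X$ if and only if it splits the smoothed vector.

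Moving $x$ along $\Sigma\mathcal A$ changes only the $\mathcal A$-forms, and moving it along $\Sigma\mathcal B$ changes only the $\mathcal B$-forms. A smooth positive density factorizes into functions of these two groups exactly when the mixed second derivatives of its logarithm vanish. ∎

*Proof of Theorem 1.* The $\Sigma$-orthogonal complement of $\mathbb R^S$ is $\Sigma^{-1}\mathbb R^{V\setminus S}$. By Lemma 1, $S$ is exogenous if and only if these two spaces form a splitting, that is,
$$X_S\ \text{is independent of}\ Y_{V\setminus S}. \tag{4}$$
Apply Lemma 2 with $a=e_i$ and $b=\Sigma^{-1}e_j$. It shows that (4) holds exactly when $G^\star$ has no edge $j\to i$ with $i\in S$ and $j\notin S$.

Now let $S_k=\pi_1\cup\dots\cup\pi_k$. If $\Pi$ is a linear coarsening, then every $S_k$ is exogenous, because $X_{S_k}$ and $(R_1,\dots,R_k)$ span the same forms.

Conversely, suppose that every $S_k$ is exogenous. Define $R_k$ by subtracting from $X_{\pi_k}$ its $\Sigma$-orthogonal projection onto the forms in $X_{S_{k-1}}$. For each $k$, the vectors $(R_1,\dots,R_k)$ and $(R_{k+1},\dots,R_m)$ lie on the two sides of the splitting (4). Hence the $R_k$ are mutually independent.

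The remaining statements hold for the ancestral sets of any directed graph. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $S$ be ancestral in $G^+$, and put $T=V\setminus S$. Then $W_{ST}=0$, so $W_{SS}$ and $W_{TT}$ are invertible, and
$$X_S=W_{SS}^{-1}\varepsilon_S,\qquad X_T=W_{TT}^{-1}B_{TS}X_S+W_{TT}^{-1}\varepsilon_T .$$
Since $S$ is a union of noise blocks, it is exogenous.

For the converse, put $\Omega=W\Sigma W^\top$. This matrix is compatible with $\varepsilon$ in the sense of Lemma 1, so it is block diagonal over the noise blocks. The vector $E=\Omega^{-1/2}\varepsilon$ has independent irreducible blocks and compatible matrix $I$. The Hessian of the log-density of $E+N(0,I)$ has the form $\bigoplus_\rho J_\rho(x_\rho)$.

By Lemma 2, the orthogonal projector $P$ onto one side of a splitting of $E$ commutes with this Hessian. For $\rho\ne\rho'$, this gives
$$J_\rho(x_\rho)P_{\rho\rho'}=P_{\rho\rho'}J_{\rho'}(x_{\rho'})\qquad\text{for all }x_\rho,\ x_{\rho'}. \tag{5}$$

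Suppose that $P_{\rho\rho'}\neq0$. By (5), its column space is invariant under every $J_\rho(x_\rho)$. By symmetry, so is the orthogonal complement of this space. Lemma 2 and irreducibility then imply that $P_{\rho\rho'}$ has full row rank.

The right side of (5) does not depend on $x_\rho$, so $J_\rho$ is constant. The smoothed block is therefore Gaussian. Dividing characteristic functions shows that $E_\rho$ is Gaussian too. The same argument applies to $\rho'$, which gives two Gaussian blocks, a contradiction.

Thus $P$ is block diagonal. Each $P_{\rho\rho}$ is a projector commuting with $J_\rho$, so it is zero or the identity. We have shown that **every splitting of $\varepsilon$ separates whole noise blocks**.

If $S$ is exogenous, it follows that $\mathbb R^S$ is spanned by the rows of $W$ indexed by a union $U$ of noise blocks. In particular $|U|=|S|$. Since $W_{ii}=1$, we have $U\subseteq S$, so $U=S$. Hence $S$ is a union of noise blocks and $W_{S,V\setminus S}=0$. This says that $S$ is ancestral in $G^+$.

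Finally, order the SCCs of $G^+$ topologically. The coefficients in Definition 1 are unique by Lemma 1, and they equal $C_{kl}=W_{\pi_k\pi_k}^{-1}B_{\pi_k\pi_l}$. So $C_{kl}\ne0$ exactly when the condensation has the edge $\pi_l\to\pi_k$. ∎

*Proof of Corollary 1.* We use the Darmois–Skitovich theorem (Kagan et al., 1973): if two linear combinations of independent variables are independent, then each variable appearing in both is Gaussian.

Let $\mathcal A\oplus\mathcal B$ split $\varepsilon_\rho$. Applied to the noise term $e_i$, the theorem gives $a_ib_i=0$ for all $a\in\mathcal A$, $b\in\mathcal B$ and $i\in\rho$. Hence $\mathcal A$ and $\mathcal B$ are complementary coordinate subspaces. If both were nonzero, connectedness would give two independent coordinates of $\varepsilon_\rho$ that load on a common confounder. This contradicts the same theorem, so $\varepsilon_\rho$ is irreducible.

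No block is Gaussian, since independent summands of a Gaussian variable are Gaussian by Cramér's theorem. ∎

### A.4 Proof of Theorem 3

**Lemma 3 (Irrelevant coordinates).** Under Assumption 1, let $T$ be exogenous, $S\subseteq T$ and $J\subseteq V\setminus S$. Then $X_S$ is independent of $Y_J$ if and only if it is independent of $Y_{J\cap T}$.

*Proof.* One direction is immediate. For the other, use the splitting $\mathcal A=\mathbb R^T$, $\mathcal B=\Sigma^{-1}\mathbb R^{V\setminus T}$. Take $u\in\mathbb R^S$ and $z\in\mathbb R^J$, and decompose $v=\Sigma^{-1}z$ as $v_{\mathcal A}+v_{\mathcal B}$. Then
$$\varphi(u+v)-\varphi(u)\varphi(v)=\big[\varphi(u+v_{\mathcal A})-\varphi(u)\varphi(v_{\mathcal A})\big]\,\varphi(v_{\mathcal B}). \tag{6}$$

Suppose that $X_S$ is independent of $Y_{J\cap T}$. If $z\in\mathbb R^{J\cap T}$, the left side of (6) vanishes at $tz$ for every real $t$. By Assumption 1, $\varphi(tv_{\mathcal B})\ne0$ for a dense set of $t$. So the bracket vanishes at $tz$ for these $t$, and by continuity for $t=1$.

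For general $z\in\mathbb R^J$, the component $v_{\mathcal A}$ depends only on $z_{J\cap T}$. Hence the bracket always vanishes, and so does the left side of (6). ∎

*Proof of (a).* By (4), step 3 tests whether $S$ is exogenous. In step 4, dependence is monotone in $t$, so binary search applies. We have $j_t\in\operatorname{cl}(S)$. Otherwise, the prefixes of lengths $t-1$ and $t$ would meet $\operatorname{cl}(S)$ in the same set, and Lemma 3 would give them the same test result.

We maintain three invariants:

- $F$ is exogenous;
- each set on the stack lies in one cluster of $\Pi^\star$;
- each set on the stack, other than the bottom one, lies in the closure of the set below it.

By Theorem 1, $\operatorname{cl}(F\cup C)=F\cup\operatorname{cl}(C)$. Hence $j_t\in\operatorname{cl}(C)$, and a push preserves the invariants.

Suppose that $j_t$ belongs to a lower set $C'$. Then $C'\subseteq\operatorname{cl}(C)$, because $C'$ lies in one cluster. All the sets from $C'$ to $C$ therefore have the same closure. They lie in one cluster, so merging preserves the invariants.

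At a pop, both $F$ and $F\cup C$ are unions of clusters, so $C$ is a whole cluster. Every prefix of the output is exogenous, so the output is a linear coarsening.

Each variable is pushed once, and each pop or merge shortens the stack. There are thus at most $2d$ rounds, each with at most $1+\lceil\log_2d\rceil$ tests.

*Proof of (b).* Let $\Sigma=I+\mathbf 1\mathbf 1^\top$. In any ordering, regressing the $k$th variable on its predecessors gives coefficients all equal to $1/k$. Use these coefficients with independent uniform noise terms of the residual variances.

This gives $d!$ complete DAG models with the same covariance. By Theorem 2, each has a unique correct output, and these outputs are distinct. A deterministic algorithm with $q$ queries succeeds on at most $2^q$ of the models. Averaging over the random choices of a randomized algorithm gives $2^q\ge d!/2$.

*Proof of (c).* For a nonempty proper set $S$, let $X_S$ and $X_{V\setminus S}$ be independent and uniform on balls, scaled so that $\Sigma=I$. Each block is irreducible, since an ellipsoid is not a product set. By Theorem 2, the only nontrivial exogenous sets are $S$ and its complement.

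There are $2^{d-1}-1$ such unordered splits, and a negative answer eliminates at most one. ∎

### A.5 Proof of Theorem 4

Put $M=H\Sigma^{-1}$ and $N=LHL^\top$. Since $\Sigma^{-1}=L^\top L$, we have $N=LML^{-1}$. Block lower triangular matrices form an algebra containing $L$ and $L^{-1}$. Therefore
$$\operatorname{up}(N)=\operatorname{up}\big(L\operatorname{up}(M)L^{-1}\big),\qquad \operatorname{up}(M)=\operatorname{up}\big(L^{-1}\operatorname{up}(N)L\big).$$
The map $\operatorname{up}$ does not increase the Frobenius norm, and $\|L\|\,\|L^{-1}\|=\sqrt\kappa$. Squaring and taking expectations proves both inequalities.

The swap shows that $a^\top Hb=0$ whenever $a$ and $b$ lie on opposite sides of a splitting. For a linear coarsening, the blocks of $LX$ are independent, so $\Delta(\Pi)=0$.

For the converse, let $L$ be any invertible matrix such that $LHL^\top$ is almost surely block diagonal for the Gaussian kernel. Wherever $\varphi(v)\ne0$,
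$$\mathbb E\big[DD^\top e^{\mathrm iv\cdot X^+}\big]=\nabla\varphi\,\nabla\varphi^\top-\varphi\,\nabla^2\varphi=-\varphi^2\,\nabla^2\log\varphi .$$
Varying $v$ and $\theta$ and using continuity, we find that the log-characteristic function of $LX$ has no mixed second derivatives between blocks. So the characteristic function of $LX$ factorizes near the origin.

If $\varphi$ has no zeros, this argument works on all of $\mathbb R^d$. If $X$ has an exponential moment, the factorization extends by analyticity. In both cases the blocks of $LX$ are independent. ∎

### A.6 Proof of Theorem 5

We first verify the statements about $\mathcal Q$ in §5.2. By the swap, $H_0$ is block diagonal over the noise blocks, so $\mathcal Q$ vanishes on $\mathcal D$.

If $\mathcal Q(P)=0$, every spectral projector of $P$ commutes with $H_0$ almost surely. For the Gaussian kernel and an exponential moment, Appendix A.5 shows that each such projector defines a splitting. Under the assumptions of Theorem 2, Appendix A.3 then gives $P\in\mathcal D$. Hence $\lambda>0$.

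For (3), write $X=AE$, where $E$ has independent standardized coordinates and $A$ has columns $a_i$. Up to a multiple of $I$, the matrix $H_0$ is diagonal with entries $K_i(a_i\cdot g)(a_i\cdot g')$. Thus
$$\mathcal Q(P)=\sum_{i\ne j}P_{ij}^2\,\big\|K_ia_ia_i^\top-K_ja_ja_j^\top\big\|_F^2 ,$$
and (3) follows from $AA^\top=\Sigma$.

For $U\subseteq V$, let $P_U$ be the coordinate projector onto $\mathbb R^U$.

**Lemma 4 (Rounding).** Let $P$ be an orthogonal projector, and put $t_\rho=\operatorname{tr}(P_{\rho\rho})/|\rho|$. Let $U$ be the union of the noise blocks with $t_\rho>1/2$. If $\lambda>0$, then
$$\big|\operatorname{rank}P-|U|\big|\le\|P-P_U\|_F^2\le2\mathcal Q(P)/\lambda .$$

*Proof.* The squared distance from $P$ to $\mathcal D$ is $\sum_\rho|\rho|\,t_\rho(1-t_\rho)$, and it is at most $\mathcal Q(P)/\lambda$. Also
$$\|P-P_U\|_F^2=\sum_\rho|\rho|\min(t_\rho,1-t_\rho).$$
This sum is at most twice that squared distance, and at least $|\operatorname{tr}P-|U||$. ∎

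The matrix $O=\Omega^{-1/2}WL^{-1}$ is orthogonal, and $LHL^\top=O^\top H_0O$. Put $\widetilde P_k=OP_{\pi_k}O^\top$. Expanding the commutators block by block gives
$$\sum_k\mathcal Q(\widetilde P_k)=4\Delta(\Pi). \tag{7}$$
Note that $W=\Omega^{1/2}OL$, so $1\le\|W\|^2\le r$.

*Proof of (a).* Apply Lemma 4 to each $\widetilde P_k$, obtaining sets $U_k$. By (7),
$$\sum_k\|\widetilde P_k-P_{U_k}\|_F^2\le8\Delta(\Pi)/\lambda<1 .$$
Hence $|U_k|=|\pi_k|$. The sets $U_k$ are disjoint because $\sum_k\widetilde P_k=I$, so they partition $V$.

Write $O=O_0+O_1$, where $O_0$ keeps the entries in $\bigcup_kU_k\times\pi_k$. Then
$$2\|O_1\|_F^2=\sum_k\|OP_{\pi_k}-P_{U_k}O\|_F^2\le8\Delta(\Pi)/\lambda. \tag{8}$$

The rows of $\Omega^{1/2}O_0L$ indexed by $U_k$ are supported on $\pi_1\cup\dots\cup\pi_k$. It follows that
$$\sum_k\ \sum_{i\in U_k}\ \sum_{j\in\pi_{k+1}\cup\dots\cup\pi_m}W_{ij}^2\le\|\Omega^{1/2}O_1L\|_F^2\le4r\Delta(\Pi)/\lambda<1. \tag{9}$$
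Since $W_{ii}=1$, no diagonal entry occurs in this sum. So $U_k\subseteq\pi_1\cup\dots\cup\pi_k$, and induction on $k$ gives $U_k=\pi_k$. Each cluster is therefore a union of noise blocks, and the left side of (9) is $\operatorname{fb}(\Pi)$.

*Proof of (b).* Put $\beta=(r'\operatorname{fb}(\Pi))^{1/2}\le1/2$. Since $\Omega$ is block diagonal over $\Pi$,
$$\operatorname{up}(O)=\operatorname{up}\big(\Omega^{-1/2}\operatorname{up}(W)L^{-1}\big),$$
so $\|\operatorname{up}(O)\|_F\le\beta$.

The matrix $O_-=O-\operatorname{up}(O)$ is block lower triangular, with $\|O_-^{-1}\|\le2$. From
$$O^\top-O_-^{-1}=-O^{-1}\operatorname{up}(O)\,O_-^{-1}$$
we obtain $\|\operatorname{up}(O^\top)\|_F\le2\beta$. The entries of $O$ outside its diagonal blocks thus have squared sum at most $5\beta^2$.

As in (8), this gives $\sum_k\|\widetilde P_k-P_{\pi_k}\|_F^2\le10\beta^2$. Each $P_{\pi_k}$ lies in $\mathcal D$, so (7) yields $4\Delta(\Pi)\le10\Lambda\beta^2$.

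*Proof of (c).* By (8), $\|O_{TS}\|_F^2\le4\Delta(\Pi)/\lambda<1/2$. Orthogonality of $O$ then gives $\|O_{TT}^{-1}\|^2\le2$. From $W=\Omega^{1/2}OL$, the block $W_{TT}$ is invertible, and
$$-W_{TT}^{-1}W_{TS}=-L_{TT}^{-1}L_{TS}-L_{TT}^{-1}O_{TT}^{-1}O_{TS}L_{SS}.$$
The left side is the effect matrix, and the first term on the right is the regression matrix. The last term has squared Frobenius norm at most $2\kappa\|O_{TS}\|_F^2$. ∎

### A.7 Proof of Theorem 6

Put $\widehat H=n^{-1}\sum_tD_tD_t^\top c(X_t^+)$, so that $\widehat w_{ij}=\mathbb E_c(\widehat H\widehat\Sigma^{-1})_{ij}^2$. A subscript $1$ will denote multiplication on both sides by $\Sigma^{-1/2}$.

Both $\widehat H_1$ and $\widehat\Sigma_1$ are averages of independent terms, and $\mathbb E\|\zeta\|^4\le m_4d^2$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_c\|\widehat H_1-H_1\|_F^2\le\frac{2\,\mathbb E\|\zeta\|^4k(X^+,X^+)}{n\delta},\qquad \|\widehat\Sigma_1-I\|_F^2\le\frac{2\,\mathbb E\|\zeta\|^4}{n\delta}\le\frac14 .$$
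On this event, $\|\widehat\Sigma_1^{-1}\|\le2$. Cauchy–Schwarz gives $\mathbb E_c\|H_1\|^2\le m_4\,\mathbb Ek(X^+,X^+)$. Moreover,
$$\widehat H\widehat\Sigma^{-1}-H\Sigma^{-1}=\Sigma^{1/2}\big[(\widehat H_1-H_1)+H_1(I-\widehat\Sigma_1)\big]\widehat\Sigma_1^{-1}\Sigma^{-1/2}.$$
Therefore $\mathbb E_c\|\widehat H\widehat\Sigma^{-1}-H\Sigma^{-1}\|_F^2\le\xi$. The square root of a cut is a seminorm of the random matrix, bounded by its $L^2$ Frobenius norm. The triangle inequality proves the uniform bound.

*Proof of (a).* Exogenous sets have $\widehat{\operatorname{cut}}(S)\le\xi\le\theta$. By Theorem 4, every other set has $\operatorname{cut}(S)\ge\gamma/\kappa$, and hence $\widehat{\operatorname{cut}}(S)>\gamma/(4\kappa)>\theta$.

Thus $j\in\operatorname{cl}(\{i\})$ exactly when every $S$ containing $i$ but not $j$ has $\widehat{\operatorname{cut}}(S)>\theta$. One maximum-flow computation decides this for each ordered pair. The clusters of $\Pi^\star$ are the classes of variables with equal closures.

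*Proof of (b).* Minimize $\widehat{\operatorname{cut}}$ over nonempty proper sets by maximum flow. For every such $S$,
$$\operatorname{cut}(\widehat S)^{1/2}\le\operatorname{cut}(S)^{1/2}+2\xi^{1/2}.$$
Square this inequality and apply Theorem 4 to both sides. With the population weights, $\operatorname{cut}(\widehat S)\le\operatorname{cut}(S)$, which gives the factor $\kappa^2$.

*Proof of (c).* We use the recursive scheme of Leighton and Rao (1999). Agarwal et al. (2005) give a polynomial-time $O(\sqrt{\log d})$-approximation for directed sparsest cut. On a vertex set $U$, this problem minimizes the weight of the edges entering a nonempty proper subset $A$, divided by $\min(|A|,|U\setminus A|)$. Starting from $V$, apply that algorithm with weights $\widehat w$ to each cluster $U$ with $|U|>2s$, and replace $U$ by $(A,U\setminus A)$.

Let $\Pi_s$ attain $\Delta_s$, and let $b(U)$ be the $\widehat w$-weight of its backward edges inside $U$. Some prefix of $\Pi_s$ contains between a quarter and three quarters of $U$. So the split of $U$ costs at most
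$$O(\sqrt{\log d})\;b(U)\,\frac{\min(|A|,|U\setminus A|)}{|U|}.$$

A fixed edge lies inside a nested sequence of sets $U$. At each step, the sequence shrinks by at least $\min(|A|,|U\setminus A|)$. Along this sequence, the displayed fractions therefore sum to at most $1+\log d$.

The output $\widehat\Pi$ thus has $\widehat{\operatorname{cut}}(\widehat\Pi)=O(\log^{3/2}d)\,\widehat{\operatorname{cut}}(\Pi_s)$. Finally,
$$\widehat{\operatorname{cut}}(\Pi_s)\le2\kappa\Delta_s+2\xi,\qquad \Delta(\widehat\Pi)\le2\kappa\big(\widehat{\operatorname{cut}}(\widehat\Pi)+\xi\big).\qquad∎$$

### A.8 Proof of Theorem 7

We use the Vandermonde encoding of subset sum from Khachiyan (1995). The input consists of distinct positive integers $t_1,\dots,t_d$, an integer target $s$ and a size $2\le q\le d-2$. It is NP-hard to find a set $S$ of size $q$ whose sum $t(S)$ equals $s$, when one exists.

Below, $C$ denotes quantities bounded by $2^{\operatorname{poly}}$ in the input length. They do not depend on the parameter $\eta$ introduced next.

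**Construction.** Let $(E_0,\dots,E_{q-1})$ and $(E_q,\dots,E_{d-1})$ be independent and uniform on spheres, scaled to have identity covariance. Call the corresponding coordinate subspaces $\mathcal E$ and $\mathcal F$. For a small rational $\eta>0$, put
$$X_i=\sum_{l\le q-2}t_i^lE_l+\eta^2t_i^{q-1}E_{q-1}+\eta\,(t_i^q-s\,t_i^{q-1})E_q+\eta^3\sum_{l>q}t_i^lE_l .$$
The mixing matrix is obtained from a Vandermonde matrix by one column operation and column scalings. It is invertible, and $\kappa\le C\eta^{-6}$. The covariance and fourth cumulants of $X$ are rational and can be computed in time polynomial in the input length and $\log(1/\eta)$.

**The probe.** Work in the coordinates $E$, with the two spheres as noise blocks. The probe then does not depend on $\eta$. Up to a multiple of $I$, it is the fourth cumulant tensor of $E$ contracted with independent standard normal vectors $g,g'$.

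A matrix that commutes with the probe almost surely does so for all $g,g'$. For $g=g'\in\mathcal E$, the contraction is a nonzero multiple of $\|g\|^2P_{\mathcal E}+2gg^\top$, which has $g$ as a simple eigenvector. The same holds in $\mathcal F$. So a symmetric matrix commuting with the probe is scalar on $\mathcal E$ and on $\mathcal F$.

The kernel of $\mathcal Q$ is therefore exactly $\mathcal D$. Its coefficients are rational with polynomial bit length, so $1/C\le\lambda\le\Lambda\le C$.

Let $P$ be the orthogonal projector onto the span of the forms $X_i$, $i\in S$. As in (7), $\mathcal Q(P)=2\Delta(S)$.

For $|S|=q$, choose coefficients $z\in\mathbb R^S$ with $\sum_iz_it_i^l=0$ for $l\le q-2$ and $\sum_iz_it_i^{q-1}=1$. Reducing $x^q$ modulo $\prod_{i\in S}(x-t_i)$ gives $\sum_iz_it_i^q=t(S)$. Therefore
$$z\cdot X=\eta^2E_{q-1}+\eta\,(t(S)-s)E_q+O(C\eta^3), \tag{10}$$
where the error refers to the coefficient vector.

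**Solutions have small misfit.** Suppose that $|S|=q$ and $t(S)=s$. By (10), the span contains a form within $C\eta$ of $E_{q-1}$. Inverting the Vandermonde matrix on $S$ gives forms within $C\eta$ of each of $E_0,\dots,E_{q-2}$. Hence $\|P-P_{\mathcal E}\|_F\le C\eta$, and $\Delta(S)\le C\eta^2$.

**Sets of small misfit are solutions.** Suppose that $S$ is nonempty and proper, and that $\Delta(S)<\lambda/32$. By Lemma 4, $P$ is within Frobenius distance $8^{-1/2}$ of $P_{\mathcal E}$ or $P_{\mathcal F}$, and has the same rank as that projector.

Every $X_i$ makes an angle of at most $C\eta$ with $\mathcal E$. For small $\eta$, this excludes $P_{\mathcal F}$, so $|S|=q$. If $t(S)\ne s$, then (10) puts a form within $C\eta$ of $E_q\in\mathcal F$ in the span, which excludes $P_{\mathcal E}$ as well. Hence $t(S)=s$.

**Conclusion.** We may assume $c\ge0$. If a solution exists, a $\kappa^c$-approximation returns a set with misfit at most $C\eta^{2-6c}$. Since $c<1/3$, a choice of $\eta=2^{-\operatorname{poly}}$ makes this less than $\lambda/32$. The returned set then solves the subset-sum instance. ∎
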